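# BOUNDARY BIAS IN NONPARAMETRIC DECONVOLUTION: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Karunamuni (2000) stated mean squared error expansions for a deconvolution estimator of the $l$-th derivative of a $C^k$ density on $[0,\infty)$, at points a fixed multiple of the bandwidth away from the endpoint. We show that their two main theorems are false as stated: the estimator can be inconsistent, even for the exponential density. We then give a short proof that both expansions hold for a corrected estimator, under the original assumptions and with the original bandwidths and constants, up to misprints. For the original estimator we determine exactly when the expansions hold, provided that $l\le1$ or that the density and its first $k$ derivatives are bounded.

*Key words and phrases:* Deconvolution, boundary kernel, density derivatives, mean squared error.

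## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+\epsilon$. Here $X$ has an unknown density $f$ supported on $[0,\infty)$, and $\epsilon$ is independent of $X$ with known characteristic function $\phi_\epsilon$. Given a kernel $K$ with $\phi_K(t)=\int e^{itu}K(u)\,du$ and a bandwidth $h\to0$, the usual estimator of $f^{(j)}$ is

$$
\hat f_n^{(j)}(x)=\frac{1}{nh^{j+1}}\sum_{\nu=1}^n\frac1{2\pi}\int(-it)^je^{-it(x-Y_\nu)/h}\frac{\phi_K(t)}{\phi_\epsilon(t/h)}\,dt. \tag{1.1}
$$

It goes back to Carroll and Hall (1988) and Stefanski and Carroll (1990). Fan (1991a, 1991b) obtained its rates and asymptotic variance for densities that are smooth on the whole line.

Near an endpoint, (1.1) is in general inconsistent. Zhang and Karunamuni (2000), cited below as ZK, proposed to remove the bias with a linear combination of $\hat f_n^{(l)},\dots,\hat f_n^{(k-1)}$. Their main results, Theorems 1 and 2, expand its mean squared error (MSE) for supersmooth and for ordinary smooth errors.

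These two theorems cannot be proved as stated. Equation (2.1) of ZK moves derivatives from $K$ to $f$ and omits the boundary terms of the integration by parts. Example 1 below satisfies all their hypotheses, yet its MSE does not tend to zero. We therefore change the estimator and keep the hypotheses and the conclusions. Our estimator uses a single kernel with prescribed moments on the half-line. Its bias comes from one Taylor expansion and its variance from Plancherel's theorem. No matrix of covariances is needed. For bounded $f$, the proof also dispenses with pointwise envelopes for the deconvolution kernel and with any condition on $\phi_\epsilon'$.

The ingredients have a long history. Boundary kernels defined by moment equations appear in Gasser and Müller (1979), and Jones (1993) built them both from polynomial multiples of a kernel and from its derivatives. Delaigle *et al.* (2009) deconvolved polynomial multiples of a kernel in regression. The closest work is Zhang and Karunamuni (2009), which constructs deconvolution boundary kernels and studies their MSE for both classes of errors. We have not consulted its full text, and we claim no priority for the use of boundary kernels or for the rates. Our aim is a short, complete proof of a correct form of the theorems of ZK, constants included.

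Section 2 defines the estimators, and Section 3 proves the two expansions for the corrected one. Section 4 returns to the estimator of ZK, and Section 5 gives the counterexample.

## 2. The estimator

Fix integers $0\le l<k$ and a number $c\ge0$. Throughout, $m=k-l$ and $x=ch$. The letter $C$ denotes constants that do not depend on $n$ or $h$.

ASSUMPTION 1. The function $\phi_\epsilon$ has no real zero. The density $f$ vanishes on $(-\infty,0)$ and is $C^k$ on $[0,\infty)$, derivatives at $0$ being one-sided.

The next assumption serves only to define the estimator and constants of ZK.

ASSUMPTION 2. The function $\phi_K$ is real and even, vanishes outside $[-M_0,M_0]$, has $m+2$ bounded integrable derivatives, and equals $1+O(|t|^m)$ near $0$. Also $\int_{-\infty}^cK\ne0$.

Put $b_i=\int_{-\infty}^c u^iK(u)\,du/i!$ for $0\le i\le m$. The estimator of ZK is

$$
\tilde f_n^{(l)}(x)=\sum_{j=0}^{m-1}(-h)^ja_j\hat f_n^{(l+j)}(x),\qquad\text{where}\quad \sum_{j=0}^sa_jb_{s-j}=\delta_{s0}\quad(0\le s<m). \tag{2.1}
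$$

Its claimed bias and variance constants are

$$
B_K=\sum_{j=0}^{m-1}a_jb_{m-j},\qquad
V_K=\frac1{2\pi|\alpha|^2}\int|t|^{2(l+\beta)}\Big|\sum_{j=0}^{m-1}a_j(it)^j\Big|^2\phi_K(t)^2\,dt>0, \tag{2.2}
$$

where $\alpha$ and $\beta$ describe an ordinary smooth error as in Condition O below. In the notation of ZK, $B_K=e_1^TS_c^{-1}S_c^*$ and, by Parseval's identity, $V_K=e_1^TS_c^{-1}M(S_c^{-1})^Te_1$.

We treat both estimators in one framework. Write $\hat W(t)=\int e^{-itv}W(v)\,dv$. Let $\mathcal W$ consist of the real, continuous, integrable functions $W$ for which $\hat W$ is $C^2$ with compact support. Such functions satisfy $|W(v)|\le C/(1+v^2)$. For $W\in\mathcal W$ define

$$
G_h(v)=\frac1{2\pi}\int e^{itv}\frac{\hat W(t)}{\phi_\epsilon(t/h)}\,dt,\qquad
T_n(W)=\frac1{nh^{l+1}}\sum_{\nu=1}^nG_h(Y_\nu/h).
$$

Replacing $t$ by $-t$ conjugates the integrand, so $G_h$ is real even when $W$ is not symmetric. Fubini's theorem and Fourier inversion give $E[G_h(Y/h)\mid X]=W(X/h)$. Hence

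$$
ET_n(W)=h^{-l}\int_0^\infty W(v)f(hv)\,dv. \tag{2.3}
$$

The estimator (2.1) is $T_n(W_K)$, where

$$
W_K(v)=\sum_{j=0}^{m-1}(-1)^ja_jK^{(l+j)}(c-v),\qquad
\hat W_K(t)=e^{-itc}(-it)^l\phi_K(t)\sum_{j=0}^{m-1}a_j(it)^j. \tag{2.4}
$$

Formula (2.3) shows that the bias is governed by the moments of $W$ on $[0,\infty)$, so we prescribe these directly. Take a nonzero, even, nonnegative $\eta\in C^\infty$ supported in $[-M_0/2,M_0/2]$, and put $\omega=\hat\eta^{\,2}$. Then $\omega$ is an even, nonnegative Schwartz function with $\omega(0)>0$, and $\hat\omega$ is supported in $[-M_0,M_0]$.

The form $\int_0^\infty pq\,\omega$ is an inner product on real polynomials of degree at most $k$. The basis dual to $v^s/s!$ therefore gives functions $\psi_r=p_r\omega$ with

$$
\int_0^\infty\frac{v^s}{s!}\psi_r(v)\,dv=\delta_{rs},\qquad 0\le r,s\le k.
$$

Each $\hat\psi_r$ is a combination of derivatives of $\hat\omega$, so it too is supported in $[-M_0,M_0]$.

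Given a real number $B$, put

$$
\mu_r=0\quad(r<l),\qquad \mu_r=\frac{c^{r-l}}{(r-l)!}\quad(l\le r<k),\qquad \mu_k=\frac{c^m}{m!}+(-1)^mB.
$$

In particular $\mu_l=1$. For a fixed $A>0$, the corrected estimator of $f^{(l)}(x)$ is

$$
f_n^*(x)=T_n(W_A),\qquad W_A(v)=\sum_{r=l}^k\mu_rA^{-r-1}\psi_r(v/A). \tag{2.5}
$$

The kernel $W_A$ is a Schwartz function, $\hat W_A$ is supported in $[-M_0/A,M_0/A]$, and for every $A$,

$$
\int_0^\infty\frac{v^r}{r!}W_A(v)\,dv=\mu_r,\qquad0\le r\le k. \tag{2.6}
$$

Thus $A$ leaves the moments unchanged. We shall use it to set the variance constant.

## 3. Asymptotic results

We begin with the bias, which does not depend on the error distribution.

LEMMA 1. *Under Assumption 1, as $h\to0$,*

$$
Ef_n^*(x)-f^{(l)}(x)=(-h)^mBf^{(k)}(0)+o(h^m).
$$

PROOF. Write $f=P+R$ on $[0,\infty)$, where $P$ is the Taylor polynomial of degree $k$ at $0$. By (2.6),

$$
h^{-l}\int_0^\infty W_A(v)P(hv)\,dv=\sum_{r=l}^k\mu_rf^{(r)}(0)h^{r-l}=P^{(l)}(x)+(-h)^mBf^{(k)}(0),
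$$

and $P^{(l)}(x)=f^{(l)}(x)+o(h^m)$. By (2.3), it remains to show that $\int_0^\infty W_A(v)R(hv)\,dv=o(h^k)$.

We have $|R(y)|\le Cy^k$ on $[0,1]$ and $R(y)=o(y^k)$ at $0$. So the integral over $v\le1/h$ is $o(h^k)$ by dominated convergence. Since $|W_A(v)|\le Cv^{-k-2}$, the rest is bounded by

$$
Ch^{k+1}\int_1^\infty y^{-k-2}|R(y)|\,dy.
$$

The last integral is finite because $f$ is integrable and $P$ has degree at most $k$. ∎

For the variance we distinguish the two classes of errors of Fan (1991a). Each condition below follows from the corresponding hypotheses of ZK.

**Condition S** (supersmooth). There are $d_0,\beta,\gamma>0$ and a real $\beta_0$ such that $|\phi_\epsilon(t)|\ge d_0|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ for large $|t|$.

**Condition O** (ordinary smooth). For some $\beta>0$, we have $t^\beta\phi_\epsilon(t)\to\alpha\ne0$ as $t\to+\infty$. In addition, either $f$ is bounded or $\phi_\epsilon'(t)=O(t^{-\beta-1})$ as $t\to+\infty$.

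The first case needs only the standard uniform bound on $G_h$, as in Fan (1991a).

LEMMA 2. *Suppose that Assumption 1 and Condition S hold, that $W\in\mathcal W$, and that $\hat W$ is supported in $[-M_0,M_0]$. If $h=w(\log n)^{-1/\beta}$ with $w>M_0(2/\gamma)^{1/\beta}$, then $\operatorname{Var}T_n(W)=o(h^{2m})$.*

PROOF. Put $\theta=2(M_0/w)^\beta/\gamma<1$. Since $\phi_\epsilon$ is continuous and has no zero,

$$
\sup_v|G_h(v)|\le C\sup_{|s|\le M_0/h}|\phi_\epsilon(s)|^{-1}\le Ch^{-|\beta_0|}e^{(M_0/h)^\beta/\gamma}=Ch^{-|\beta_0|}n^{\theta/2}.
$$

Hence $\operatorname{Var}T_n(W)\le Cn^{\theta-1}h^{-2l-2-2|\beta_0|}$, which is smaller than every power of $h$. ∎

In the second case, let $f_Y(y)=Ef(y-\epsilon)$ be the density of $Y$, and put

$$
V(W)=\frac1{2\pi|\alpha|^2}\int|t|^{2\beta}|\hat W(t)|^2\,dt.
$$

By (2.4), $V(W_K)=V_K$.

LEMMA 3. *Suppose that Assumption 1 and Condition O hold and that $W\in\mathcal W$. Then $f_Y$ is continuous at $0$ and, as $h\to0$,*

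$$
\operatorname{Var}T_n(W)=\frac{V(W)f_Y(0)+o(1)}{nh^{2(l+\beta)+1}}.
$$

PROOF. Put $H_h=h^\beta G_h$. Then

$$
nh^{2(l+\beta)+1}\operatorname{Var}T_n(W)=\int H_h(v)^2f_Y(hv)\,dv-h^{2\beta-1}\{EW(X/h)\}^2. \tag{3.1}
$$

Splitting at $X=1$ gives $|EW(X/h)|\le h\|W\|_1\sup_{[0,1]}f+Ch^2$. So the last term of (3.1) tends to $0$.

Since $|\phi_\epsilon(s)|^{-1}\le C(1+|s|)^\beta$, the functions $\hat H_h(t)=h^\beta\hat W(t)/\phi_\epsilon(t/h)$, $h\le1$, are uniformly bounded and have a common compact support. They converge to $|t|^\beta\hat W(t)/\alpha$ for $t>0$ and to $|t|^\beta\hat W(t)/\bar\alpha$ for $t<0$. By dominated convergence and Plancherel's theorem, $H_h\to H$ in $L^2$ for some $H$ with $\int H^2=V(W)$. Therefore $H_h^2\to H^2$ in $L^1$, and

$$
\int H_h(v)^2g(hv)\,dv\to V(W)g(0) \tag{3.2}
$$

for every bounded measurable $g$ that is continuous at $0$.

The law of $\epsilon$ has no atoms, because $\phi_\epsilon\to0$ at infinity. If $f$ is bounded, dominated convergence therefore shows that $f_Y$ is bounded and continuous. Taking $g=f_Y$ in (3.2) finishes the proof in this case.

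It remains to treat unbounded $f$, for which we use the bound on $\phi_\epsilon'$ and an integration by parts like (3.6) of ZK. Choose $T\ge1$ so that this bound holds for $|s|\ge T$. Suppose that $\rho$ is continuous, tends to $0$ at infinity, and has an integrable derivative on $|s|>T$. Integration by parts shows that $\int_{-N}^Ne^{isy}\rho(s)\,ds$ converges as $N\to\infty$, uniformly in $|y|\ge1$, to a limit bounded there by

$$
\int_{|s|\le T}|\rho|+2\int_{|s|>T}|\rho'|. \tag{3.3}
$$

First take $\rho=\phi_\epsilon$. By Lévy's inversion formula, $\epsilon$ has a bounded continuous density $q$ on $|y|\ge1$. For $y\le1$,

$$
f_Y(y)=E\big[(f1_{[0,2]})(y-\epsilon)\big]+\int_2^\infty f(z)q(y-z)\,dz.
$$

Both terms are bounded and continuous on $(-\infty,1]$, by dominated convergence. Thus (3.2) applies to $g=f_Y1_{(-\infty,1]}$.

Next take $\rho(s)=\hat W(hs)/\phi_\epsilon(s)$, so that $G_h(y/h)=(h/2\pi)\int e^{isy}\rho(s)\,ds$. This $\rho$ vanishes for $|s|>C/h$. On $T<|s|\le C/h$,

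$$
|\rho'(s)|\le C(h|s|^\beta+|s|^{\beta-1})\le C|s|^{\beta-1}.
$$

So (3.3) is $O(h^{-\beta})$, and $|H_h(v)|\le Ch$ for $v>1/h$. The range $v>1/h$ therefore contributes at most $Ch^2\int f_Y(hv)\,dv=Ch$ to the integral in (3.1). ∎

We can now state the corrected theorems.

THEOREM 1. *Suppose that Assumption 1 and Condition S hold. Let $B$ be real, let $A\ge1$, and let $h=w(\log n)^{-1/\beta}$ with $w>M_0(2/\gamma)^{1/\beta}$. Then, for $x=ch$ with fixed $c\ge0$,*

$$
E|f_n^*(x)-f^{(l)}(x)|^2=\big\{B^2[f^{(k)}(x)]^2+o(1)\big\}h^{2(k-l)}. \tag{3.4}
$$

*The choice $B=B_K$ gives expansion (3.10) of ZK.*

PROOF. Add the squared bias from Lemma 1 to the variance from Lemma 2, and use $f^{(k)}(x)\to f^{(k)}(0)$. ∎

THEOREM 2. *Suppose that Assumption 1 and Condition O hold. Let $B$ be real and $V>0$. There is an $A>0$, not depending on $f$, $n$ or $d$, such that for $h=dn^{-1/(2(k+\beta)+1)}$, $d>0$, and $x=ch$ with fixed $c\ge0$,*

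$$
E|f_n^*(x)-f^{(l)}(x)|^2=\big\{d^{2(k-l)}B^2[f^{(k)}(x)]^2+d^{-2(l+\beta)-1}Vf_Y(x)+o(1)\big\}n^{-2(k-l)/(2(k+\beta)+1)}. \tag{3.5}
$$

*The choice $B=B_K$, $V=V_K$ gives expansion (3.11) of ZK.*

PROOF. For any $A$, Lemmas 1 and 3 give (3.5) with $V(W_A)$ in place of $V$. By scaling,

$$
V(W_A)=A^{-2\beta-1}\,V\Big(\sum_{r=l}^k\mu_rA^{-r}\psi_r\Big).
$$

The $\psi_r$ are linearly independent, and $V(\cdot)$ is a positive definite quadratic form on their span. So $V(W_A)$ is continuous in $A$ and lies between two positive multiples of $\sum_r\mu_r^2A^{-2r-2\beta-1}$. As $\mu_l=1$, it tends to $\infty$ as $A\to0$ and to $0$ as $A\to\infty$. Hence it takes the value $V$. ∎

*Remark 1.* In comparing with ZK we have corrected four misprints:

- The bandwidth in their Theorem 1 has exponent $-1/\beta$, as in their Lemma 2.
- The second power of $d$ in their (3.11) is $-2(l+\beta)-1$, as their (3.3) requires.
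- The last entry of $S_c^*$ is $b_1$.
- In the entries of $M$, the factor $t^\beta/\alpha$ means $|t|^\beta/\bar\alpha$ for $t<0$.

Our additive $o(1)$ is equivalent to their factor $1+o(1)$ whenever the leading coefficient has a nonzero limit.

*Remark 2.* The search for $A$ is needed only to reproduce a prescribed variance constant. The choice $A=1$ already attains the rate in (3.5). The freedom in $B$ and $V$ implies no uniform gain, since the remainders depend on $f$. See Brown *et al.* (1997) for this feature of pointwise asymptotics.

## 4. The original estimator

Lemmas 2 and 3 apply to $W_K$, so the variance formulas of ZK are correct. The bias has extra terms, with coefficients

$$
\kappa_r=\sum_{0\le j<m,\ l+j>r}(-1)^ja_jK^{(l+j-1-r)}(c),\qquad0\le r\le k-2.
$$

Since $K$ has unbounded support, the Taylor expansions in (2.1) of ZK tacitly require some control of $f$ at infinity. We state such a condition explicitly. It is needed here only for $l\ge2$.

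THEOREM 3. *Suppose that Assumptions 1 and 2 hold, and that either $l\le1$ or $f,f',\dots,f^{(k)}$ are bounded on $[0,\infty)$. Take the error and bandwidth as in Theorem 1, respectively Theorem 2. Then $\tilde f_n^{(l)}$ satisfies (3.4), respectively (3.5), with $B=B_K$ and $V=V_K$ if and only if*

$$
\kappa_rf^{(r)}(0)=0\qquad\text{for all }0\le r\le k-2. \tag{4.1}
$$

*If $r$ is the first index at which (4.1) fails, the MSE is asymptotic to $\kappa_r^2[f^{(r)}(0)]^2h^{2(r-l)}$.*

PROOF. Assumption 2 and the Riemann–Lebesgue lemma give $K^{(j)}(u)=o(|u|^{-m-2})$ for every $j$. Suppose first that $f,\dots,f^{(k)}$ are bounded. For $l\le j<k$, integrating by parts $j$ times gives

$$
\begin{aligned}
E\hat f_n^{(j)}(x)&=h^{-j}\int_{-\infty}^cK^{(j)}(u)f(x-hu)\,du\\
&=\sum_{r=0}^{j-1}h^{r-j}K^{(j-1-r)}(c)f^{(r)}(0)+\int_{-\infty}^cK(u)f^{(j)}(x-hu)\,du.
\end{aligned}
$$

The sum is what (2.1) of ZK omits. By Taylor's theorem and dominated convergence, the last integral equals $\sum_{i=0}^{k-j}(-h)^ib_if^{(j+i)}(x)+o(h^{k-j})$.

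Insert this in (2.1). Apart from the boundary terms, the coefficient of $(-h)^sf^{(l+s)}(x)$ is $\delta_{s0}$ for $s<m$ and $B_K$ for $s=m$. Thus

$$
E\tilde f_n^{(l)}(x)-f^{(l)}(x)=\sum_{r=0}^{k-2}\kappa_rf^{(r)}(0)h^{r-l}+(-h)^mB_Kf^{(k)}(x)+o(h^m). \tag{4.2}
$$

If instead $l\le1$, take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The computation above is linear in $f$ and applies to $\chi f$. The part $(1-\chi)f$ changes (2.3) by at most

$$
h^{-l-1}\sup_{v\ge1/h}|W_K(v)|=o(h^{m+1-l})=o(h^m).
$$

So (4.2) holds again.

Under (4.1), the expansions follow from (4.2) and Lemmas 2 and 3. Otherwise, the first nonzero term in the sum has exponent $r-l<m$. Its square then dominates both the rest of the squared bias and the variance, which is $O(h^{2m})$. ∎

## 5. Examples

*Example 1.* Take $k=2$, $l=0$, $c=0$ and $f(y)=e^{-y}$ for $y\ge0$. Let $K=\omega/\int\omega$, with $\omega$ from Section 2. Then $\phi_K$ is even, smooth and supported in $[-M_0,M_0]$, with $\phi_K(t)=1+O(t^2)$. With normal errors, every hypothesis of Theorem 1 of ZK holds. With Laplace errors, every hypothesis of their Theorem 2 holds.

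Here $b_0=1/2$, $b_1<0$ and $K(0)>0$, so $a_0=2$ and $a_1=-4b_1$. Directly from (2.3),

$$
E\tilde f_n^{(0)}(0)=\int_0^\infty\{2K(-v)+4b_1K'(-v)\}e^{-hv}\,dv\ \longrightarrow\ 1+4b_1K(0)\ne1=f(0).
$$

The MSE therefore stays bounded away from zero for every bandwidth sequence $h\to0$, whereas both theorems of ZK assert that it tends to zero.

*Example 2.* The numerical work in ZK uses the Gaussian kernel with Laplace errors. Although $\phi_K$ does not have compact support, the mean is still given by (2.3). For $k=2$, $l=0$, $c=0$ and bounded $f$, we have $4b_1K(0)=-2/\pi$, so the mean of (2.1) tends to $(1-2/\pi)f(0)$.

Formula (6.4) of ZK has the opposite sign on the derivative term, and its mean tends to $(1+2/\pi)f(0)\approx1.64f(0)$. This is consistent with their wooden stakes example, in which that method returned $0.176$ for a true value of $0.110$.
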